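\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\title[When is short-selling optimal?]{When Is Short-Selling Optimal in the Cram\'er--Lundberg Model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An insurer with a Cram\'er--Lundberg surplus minimizes its ruin probability by investing in a bank account with rate $r>0$ and in a Black--Scholes stock with return $\mu>r$ and volatility $\sigma$. The fraction of the surplus held in the stock must lie in $[-b,a]$. Claims have a continuous positive density and a finite mean. Belkina, Hipp, Luo and Taksar found that for $b>a$ it can be optimal to sell the stock short. We prove that the structure of the short-selling region changes exactly at $b-a=2(\mu-r)/\sigma^2$. Up to this value, the region is empty for every claim density as soon as the premium covers the expected claims, and it consists of at most one interval for every convex claim density. Beyond this value both statements fail, and the largest possible number of short-selling intervals for a mixture of $n$ exponential distributions is exactly $n$. We also give sharp distribution-free bounds on the surplus, the claim intensity and the safety loading at which short-selling can occur, and we determine the order of all investment regimes for exponential claims.
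\end{abstract}
\maketitle

\section{Introduction}

The choice of an investment policy that minimizes the probability of ruin is one of the basic control problems of risk theory. Browne \cite{B} solved it for a diffusion surplus. Hipp and Plum \cite{HP} and Schmidli \cite{S} treated the compound Poisson surplus with unrestricted investment. There the maximal survival probability is concave, and a stock whose return exceeds the interest rate is never sold short. Azcue and Muler \cite{AM} introduced a borrowing constraint, and Edalati and Hipp \cite{EH} considered more general constraints.

Belkina, Hipp, Luo and Taksar \cite{BHLT} restricted the fraction of the surplus held in the stock to an interval $[-b,a]$. They constructed a classical solution of the Hamilton--Jacobi--Bellman (HJB) equation and discovered a new effect. For $\mu>r$ and large $b$, the optimal fraction can jump from $a$ to $-b$ and back to $a$ as the surplus grows, so that the insurer gives up return in exchange for volatility. They obtained this pattern for exponential claims, by numerical computation and by a local analysis near zero and infinity. For general claims they described the short-selling region only through the unknown value function. This leaves three questions. Which insurers sell short? At which surplus levels? How many times does the policy switch?

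This paper shows that the answers are governed by the number
\[
\kappa=\frac{2(\mu-r)}{\sigma^2(b-a)},\qquad b>a,
\]
and that they change at $\kappa=1$. Let $c$ be the premium rate, $\lambda$ the claim intensity and $m$ the mean claim. Claim densities are always continuous on $[0,\infty)$ and positive on $(0,\infty)$.

If $\kappa\ge1$, an insurer with $c\ge\lambda m$ never sells short, whatever the claim density. An insurer with a convex claim density and any premium sells short on at most one interval. This covers, for example, Pareto claims of the second kind and finite mixtures of exponential distributions. If $\kappa<1$, short-selling can be optimal with a positive safety loading. Moreover, a mixture of $n$ exponential distributions can then produce $n$ separate short-selling intervals, and it never produces more.

For every $\kappa$ and every claim density, short-selling is confined to surplus levels below
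\[
\frac{\lambda m}{r+(\mu-r)ab/(b-a)},
\]
and this bound is sharp. For log-convex densities the maximal survival probability has a positive second derivative on at most one interval. For exponential claims we prove that the pattern found in \cite{BHLT} is the only possible one with short-selling, and we give a necessary and sufficient condition for it.

The closest earlier shape results known to us concern linear equations. For a fixed investment fraction and exponential claims, Belkina, Konyukhova and Kurochkin \cite{BKK} determined when the survival probability is concave; see \cite{P} for recent regularity results in that model with general claims. Without investment, concavity for claims with increasing mean residual life follows from Shanthikumar \cite{Sh}. Convexity properties of scale functions of L\'evy processes with completely monotone or log-convex jumps were obtained in \cite{L,KRS,LR}. With no premium and only a bank account, the survival probability is a self-decomposable distribution function, and it is unimodal by the theorems of Wolfe \cite{W} and Yamazato \cite{Y}. For a related control problem, Belkina and Luo \cite{BL} note that concavity is unclear once a constraint is imposed.

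Our method is to compare the derivative of the value function with the powers $x^k$. The single-interval theorem follows from a comparison argument for a Volterra equation, in the spirit of the sign arguments of \cite{W,Y}. For mixtures of exponentials we transform the HJB equation into a cooperative tridiagonal system. We then use the principle, due to Schwarz \cite{Sch} and Smillie \cite{Sm}, that such systems do not create sign changes. The examples with many intervals are built by adding claims on larger and larger scales.

Section 2 formulates the problem and states the main theorem. Section 3 gives the distribution-free bounds, and Section 4 treats convex and log-convex densities. Section 5 treats mixtures of exponentials, and Section 6 treats exponential claims. Section 7 interprets the results. Two auxiliary lemmas are proved in the appendices.

\section{The Optimization Problem}

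Write $\nu=\mu-r$. If a predictable fraction $\theta_t\in[-b,a]$ of the surplus is held in the stock, the surplus satisfies
\begin{equation}\label{dyn}
X_t=x+\int_0^t[c+(r+\nu\theta_s)X_s]\,ds+\sigma\int_0^t\theta_sX_s\,dB_s-\sum_{i=1}^{N(t)}Y_i .
\end{equation}
The Brownian motion $B$, the Poisson process $N$ with intensity $\lambda$, and the identically distributed claims $Y_i$ are independent. Let $\delta(x)$ be the maximal probability that $X$ never becomes negative.

Our standing assumptions are the following:
\begin{itemize}
\item[(A1)] $a,b,c,r,\sigma,\lambda$ are positive, and $\mu>r$;
\item[(A2)] the claim distribution $F$ has a finite mean $m$ and a density $f$ that is continuous on $[0,\infty)$ and positive on $(0,\infty)$.
\end{itemize}
The case $\mu<r$ reduces to this one on replacing $\theta$ by $-\theta$ and exchanging $a$ and $b$. The results then describe when the inferior stock is bought. We put $\bar\mu=r+a\nu$ and call $T=\lambda(1-F)$ the \emph{claim tail}.

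We use the following result; the theorem numbers are those of the arXiv version.

\begin{proposition}[{\cite[Theorems 3.1 and 4.1]{BHLT}}]\label{known}
There is a bounded function $V\in C^2[0,\infty)$ with $v:=V'>0$ and
\begin{equation}\label{init}
V(0)=1,\qquad v(0)=\frac\lambda c,\qquad v'(0)=\frac\lambda c\Big(\frac{\lambda-\bar\mu}{c}-f(0)\Big),
\end{equation}
which solves the HJB equation
\begin{equation}\label{HJB}
\max_{-b\le\theta\le a}\Big\{\tfrac12\sigma^2\theta^2x^2v'(x)+[c+(r+\nu\theta)x]v(x)\Big\}=M(x),
\end{equation}
where $M(x)=\lambda[V(x)-\int_0^xV(x-y)\,dF(y)]$. Moreover $\delta=V/V(\infty)$, and the optimal feedback fraction $\theta^*(x)$ is the maximizer in \eqref{HJB}.
\end{proposition}

The feedback can be discontinuous, and we understand \eqref{dyn} in the weak sense. All our proofs concern the functions $V$ and $\theta^*$.

Let $dV$ be the measure with a unit atom at $0$ and density $v$ on $(0,\infty)$. Then
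\begin{equation}\label{M}
M(x)=\int_{[0,x]}T(x-y)\,dV(y),\qquad
M'(x)=\lambda v(x)-\lambda\int_{[0,x]}f(x-y)\,dV(y).
\end{equation}
Define
\[
z(x)=\frac{xv'(x)}{v(x)},\qquad
G(z)=\max_{-b\le\theta\le a}\{r+\nu\theta+\tfrac12\sigma^2\theta^2z\},\qquad g(x)=G(z(x)).
\]
The function $z$ is continuous, and $z(x)=O(x)$ at $0$. Equation \eqref{HJB} reads $M=(c+xg)v$. Hence $g\in C^1(0,\infty)$ and
\begin{equation}\label{geq}
\frac{M'}{v}=xg'+(1+z)g+\frac{cz}{x}.
\end{equation}

Put $\kappa=2\nu/(\sigma^2(b-a))$ if $b>a$, and $\kappa=\infty$ otherwise. Maximizing the quadratic in $\theta$ gives
\begin{equation}\label{theta}
\theta^*(x)=\begin{cases}
-\nu/(\sigma^2z(x)),& z(x)<-\nu/(\sigma^2a),\\
a,& -\nu/(\sigma^2a)\le z(x)\le\kappa,\\
-b,& z(x)>\kappa .
\end{cases}
\end{equation}
At $z=\kappa$ both endpoints are maximizers, and we choose $a$. The function $G$ is an increasing bijection of $\mathbb R$ onto $(r,\infty)$ with a locally Lipschitz inverse. We write $G_k=G(k)$. Then $G_0=\bar\mu$, and for $b>a$
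\[
G_\kappa=r+\frac{\nu ab}{b-a}.
\]

We study the open sets
\[
S_k=\{x>0:z(x)>k\}.
\]
The \emph{short-selling region} is $S=S_\kappa$, and $S_0=\{x>0:\delta''(x)>0\}$. The empty set counts as an interval.

\begin{theorem}\label{main}
Fix $r,\mu,\sigma,a,b$ as in {\rm(A1)} with $b>a$, and let $c,\lambda,f$ vary subject to {\rm(A1)} and {\rm(A2)}. The following are equivalent:
\begin{itemize}
\item[(i)] $b-a\le 2(\mu-r)/\sigma^2$, that is, $\kappa\ge1$;
\item[(ii)] $S$ is empty whenever $c\ge\lambda m$;
\item[(iii)] $S$ is an interval whenever $f$ is convex;
\item[(iv)] the number of components of $S$ is bounded uniformly over all $c$, $\lambda$ and all finite mixtures $F$ of exponential distributions.
\end{itemize}
If $\kappa<1$, the largest possible number of components of $S$ for mixtures of $n$ exponential distributions is exactly $n$.
\end{theorem}

The proof is completed in Section 5. We now fix some notation used throughout. For a level $k\ge0$, put
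\[
p(x)=x^{-k}v(x),\qquad E(x)=M(x)-(c+G_kx)v(x),\qquad H(x)=(1+k)V(x)-xv(x).
\]
Then
\begin{equation}\label{signs}
xp'=(z-k)p,\qquad E=xv\,(G(z)-G_k),\qquad H'=(k-z)v .
\end{equation}
Thus $p'$, $E$ and $-H'$ all have the sign of $z-k$ on $(0,\infty)$.

If $S_k\neq\emptyset$, let $x_1=\inf S_k$. This point is positive when $k>0$. We have
\begin{equation}\label{entry}
E(x_1)=0,\qquad E'(x_1)\ge0,\qquad p'(x_1)\ge0 .
\end{equation}
Since $p$ is nonincreasing on $(0,x_1]$, there is a finite measure $\eta\ge0$ such that
\begin{equation}\label{eta}
dV(y)=p(x_1)y^k\,dy+\eta(dy)\quad\text{on }[0,x_1].
\end{equation}

The next lemma is proved in Appendix 1.

\begin{lemma}\label{stab}
Let $V_1,V_2\in C^2[0,\infty)$ be increasing solutions of \eqref{HJB} with $V_i(0)=1$, for claim tails $T_1,T_2$ and the same $a,b,c,r,\mu,\sigma$. Put $L=\max\{\nu^2/(c\sigma^2),\,4T_1(0)/c\}$. Then, for every $X>0$,
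\[
\max_{[0,X]}|V_1'-V_2'|\le\frac4c\,e^{LX}V_2(X)\max_{[0,X]}|T_1-T_2| .
\]
\end{lemma}

In particular $V$ is unique, and its restriction to $[0,X]$ depends only on the restriction of $T$ to $[0,X]$.

Call $T\in C^1[0,\infty)$ a \emph{generalized tail} if $T>0$ and $T'<0$ on $(0,\infty)$. We allow $T(\infty)>0$. On each bounded interval such a function agrees with a claim tail satisfying (A2). It therefore determines a possibly unbounded solution $V$, and \eqref{M}--\eqref{signs} hold with $\lambda=T(0)$ and $\lambda f=-T'$. By Lemma~\ref{stab}, locally uniform convergence of generalized tails implies locally uniform convergence of $E$ and $H$. This gives the following \emph{persistence property}: finitely many strict inequalities of the forms $z(y)>k$, $z(y)<k$ and $H(y)>0$, at fixed points $y>0$, survive any change of $T$ that is small enough on a compact interval $[0,X]$ containing these points.

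\section{Distribution-Free Bounds}

Fix $k\ge0$. Put $\zeta=\max(z,k)$ and
\[
w(t)=t^k\exp\int_0^t\frac{\zeta(s)-k}{s}\,ds,\qquad
P(t)=\lambda-\lambda\int_0^tf(u)\frac{w(t-u)}{w(t)}\,du .
\]
Since $tw'/w=\zeta$, both $w/v$ and $w(t)/t^k$ are nondecreasing. In particular $w(t-u)/w(t)\le v(t-u)/v(t)$. By \eqref{M} and \eqref{geq},
\begin{equation}\label{P}
P(t)\ge\frac{M'(t)}{v(t)}=tg'(t)+(1+z(t))g(t)+\frac{cz(t)}t,\qquad t>0 .
\end{equation}

\begin{theorem}\label{location}
If $k\ge0$ and $x\in S_k$, then
\[
G_kx<\int_0^xT(u)(1-u/x)^k\,du<\lambda m .
\]
In particular, $\delta$ is concave on $[\lambda m/\bar\mu,\infty)$.
\end{theorem}

\begin{proof}
We claim that
\begin{equation}\label{claim}
Pw\ge(tG(\zeta)w)'\quad\text{a.e. on }(0,x).
\end{equation}
On $S_k$ the right side equals $(tg'+(1+z)g)w$, so the claim follows from \eqref{P}.

Let $t\in(0,x)\setminus S_k$ and $t'=\inf(S_k\cap(t,\infty))$. Then $z(t')=k$ and $g'(t')\ge0$, so \eqref{P} gives $P(t')\ge(1+k)G_k$. On $[t,t']$ we have $\zeta=k$. For $s\in[t,t']$ and $0<u<s$, the logarithmic derivative of $w(s-u)/w(s)$ with respect to $s$ is therefore
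\[
\frac{\zeta(s-u)}{s-u}-\frac ks\ge0 .
\]
So $P$ is nonincreasing on $[t,t']$, and $P(t)\ge(1+k)G_k$. The locally Lipschitz function $G(\zeta)=\max(g,G_k)$ has derivative zero almost everywhere outside $S_k$. There the right side of \eqref{claim} equals $(1+k)G_kw$, and the claim is proved.

The function $Pw$ is the derivative of $\int_0^tT(u)w(t-u)\,du$. Integrating \eqref{claim}, we get
\[
xG(z(x))w(x)\le\int_0^xT(u)w(x-u)\,du\le w(x)\int_0^xT(u)(1-u/x)^k\,du .
\]
Since $G(z(x))>G_k$, the theorem follows.
\end{proof}

For $b>a$, put $\Lambda=(1+\kappa)G_\kappa$. The next lemma gives sufficient conditions for short-selling.

\begin{lemma}\label{suff}
Let $b>a$.
\begin{itemize}
\item[(a)] If $T(x)\ge(1+\kappa)(G_\kappa+c/x)$ for some $x>0$, then $S\ne\emptyset$.
\item[(b)] Let $0<s<t$, and suppose that $f\le h(1-F)$ on $[0,t]$ for a constant $h$. Then $S$ meets $[s,t]$ if
\begin{equation}\label{suffb}
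\lambda>(c+G_\kappa t)\Big(h+\frac\kappa s\Big)+\frac{G_\kappa t}{t-s}.
\end{equation}
\item[(c)] For a generalized tail with $T(\infty)>\Lambda$, the set $S$ is unbounded.
\end{itemize}
\end{lemma}

\begin{proof}
We take $k=\kappa$.

(a) If $S=\emptyset$, then $H(x)\ge H(0)>0$, that is, $xv(x)<(1+\kappa)V(x)$. Since $M(x)\ge T(x)V(x)$, we get $E(x)>0$, a contradiction.

(b) Suppose that $z\le\kappa$ on $[s,t]$. There $\rho=M/v=c+xg$ lies between $c$ and $c+G_\kappa t$. By \eqref{M} we have $M'\ge\lambda v-hM$. Hence
\[
\rho'=\frac{M'}v-\frac{\rho z}x\ge\lambda-(c+G_\kappa t)\Big(h+\frac\kappa s\Big)>\frac{G_\kappa t}{t-s}.
\]
This contradicts $\rho(t)-\rho(s)\le G_\kappa t$.

(c) Suppose that $z\le\kappa$ on $[X,\infty)$. There $(c+G_\kappa x)v\ge M\ge T(\infty)V$, which forces $V\to\infty$. Also $xv\le(1+\kappa)V-H(X)$. Therefore
\[
T(\infty)\le\Big(G_\kappa+\frac cx\Big)\Big(1+\kappa-\frac{H(X)}{V(x)}\Big)\longrightarrow\Lambda,
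\]
a contradiction.
\end{proof}

\begin{theorem}\label{bounds}
Let $b>a$. If $S\neq\emptyset$, then
\[
\lambda>\Lambda,\qquad \frac{c}{\lambda m}<\max\Big\{1,\frac1\kappa\Big\},\qquad
S\subset\Big(0,\frac{\lambda m}{G_\kappa}\Big).
\]
For all fixed $r,\mu,\sigma,a,b$, each of these bounds is sharp:
\begin{itemize}
\item[(i)] for every $\lambda>\Lambda$ and $c>0$, exponential claims with a large mean give $S\ne\emptyset$;
\item[(ii)] for every $0<\ell<\max\{1,1/\kappa\}$, there are $c,\lambda,f$ with $c=\ell\lambda m$ and $S\neq\emptyset$;
\item[(iii)] for every $\varepsilon>0$, there are $c,\lambda,f$ with $\sup S>(1-\varepsilon)\lambda m/G_\kappa$.
\end{itemize}
\end{theorem}

\begin{proof}
The third bound follows from Theorem~\ref{location}. Take $k=\kappa$. Then $w(t)=t^\kappa$ on $[0,x_1]$, $z(x_1)=\kappa$ and $g'(x_1)\ge0$. So \eqref{P} gives
\[
\Lambda+\frac{c\kappa}{x_1}\le\lambda\,\mathbb E\big[1-(1-Y_1/x_1)_+^\kappa\big]
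\le\lambda\min\Big\{1,\ \max\{1,\kappa\}\frac m{x_1}\Big\}.
\]
This proves the first two bounds.

Statement (i) follows from Lemma~\ref{suff}(a): first choose $x$ large, and then choose $m$ large.

Let $\ell<1$. Take exponential claims with $\lambda=1/m$, and take $c=\ell$. Fix $0<s<t<(1-\ell)/G_\kappa$. Then \eqref{suffb} holds with $h=1/m$ when $m$ is small. This proves (ii) for $\ell<1$. Taking $\ell$ small and $s$ close to $(1-\ell)/G_\kappa$ proves (iii).

Finally let $\ell<1/\kappa$. Choose $\ell\kappa<s<t<1$ and $h>0$ with $\ell(h+\kappa/s)<1$. A gamma density with mean $1$ and a large shape parameter satisfies $f\le h(1-F)$ on $[0,t]$. With $c=\ell\lambda$, inequality \eqref{suffb} holds for large $\lambda$.
\end{proof}

An assumption on the mean residual life $m(x)=\int_x^\infty T(u)\,du/T(x)$ excludes short-selling for all $b$ at once. Note that $m(0)=m$.

\begin{theorem}\label{imrl}
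If $m(x)$ is nondecreasing and $c+\bar\mu m\ge\lambda m$, then $\delta$ is concave.
\end{theorem}

\begin{proof}
By Lemma~\ref{stab} we may decrease $\lambda$ slightly and pass to the limit. So assume that $c+\bar\mu m>\lambda m$. Suppose that $S_0\neq\emptyset$, and take $k=0$. By \eqref{entry},
\[
M(x_1)=(c+\bar\mu x_1)v(x_1),\qquad M'(x_1)\ge\bar\mu v(x_1).
\]
Inserting \eqref{eta} into \eqref{M}, we obtain
\begin{align*}
\int T(x_1-y)\,\eta(dy)&=v(x_1)\Big(c+\bar\mu x_1-\int_0^{x_1}T(u)\,du\Big),\\
\lambda\int f(x_1-y)\,\eta(dy)&\le v(x_1)\big(T(x_1)-\bar\mu\big).
\end{align*}
Since $m'(u)=\lambda f(u)m(u)/T(u)-1\ge0$, we have $T(u)\le m(x_1)\lambda f(u)$ for $u\le x_1$. The two relations therefore give $c+\bar\mu(x_1+m(x_1))\le\lambda m$. As $m(x_1)\ge m$, this is a contradiction.
\end{proof}

\section{Convex and Log-Convex Claim Densities}

Throughout this section we assume one of the following:
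\begin{itemize}
\item[(C1)] $k\ge1$ and $f$ is convex;
\item[(C2)] $k=0$ and $f$ is log-convex.
\end{itemize}
In both cases $f$ is convex and integrable. Hence $f$ is nonincreasing and $T$ is convex. In the two lemmas below we also assume that $S_k\ne\emptyset$.

Put $D(t)=t^{-k}E(t)$ and
\[
R(t,y)=-\partial_t[t^{-k}T(t-y)]=\lambda t^{-k}f(t-y)+kt^{-k-1}T(t-y),\qquad 0\le y\le t .
\]
The kernel $R$ is nonnegative and nonincreasing in $t$. By \eqref{M},
\begin{equation}\label{A}
D'(t)+(c+G_kt)p'(t)=A(t):=(\lambda-G_k)p(t)-\int_{[0,t]}R(t,y)\,dV(y).
\end{equation}
Recall that $D$ and $p'$ have the same sign. Let $s\ge x_1$ and $D(s)=0$. Integrating \eqref{A} over $[s,t]\cap\{D>0\}$ and over $[s,t]\cap\{D<0\}$, we obtain
\begin{equation}\label{pm}
c\int_s^t(p')^+\le\int_s^tA^+,\qquad c\int_s^t(p')^-\le\int_s^tA^- .
\end{equation}

We compare $A$ with the function obtained by freezing $p$ after a point $s\ge x_1$. Let $dV_s$ be the measure with a unit atom at $0$ and density $y^kp(y\wedge s)$. For $t\ge s$, put
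\[
A_s(t)=(\lambda-G_k)p(s)-\int_{[0,t]}R(t,y)\,dV_s(y).
\]
Then $A(t)=A_t(t)$. Write $J=A_{x_1}$. Differentiation in $s$ gives
\begin{equation}\label{As}
A_s(t)=J(t)+\int_{x_1}^sK(u,t)p'(u)\,du,\qquad
K(u,t)=\lambda-G_k-\int_u^tR(t,y)y^k\,dy .
\end{equation}
By \eqref{eta},
\begin{equation}\label{J}
J(t)=p(x_1)K(0,t)-\int R(t,y)\,\eta(dy).
\end{equation}
The function $K(0,t)+G_k$ is the derivative of $\int_0^tT(u)(1-u/t)^k\,du$. Therefore
\begin{equation}\label{K0}
K(0,t)+G_k=\begin{cases}
k\int_0^1T(tu)\,u(1-u)^{k-1}\,du,&k\ge1,\\
T(t),&k=0.
\end{cases}
\end{equation}
Since $K(u,t)=K(0,t)+\int_0^uR(t,y)y^k\,dy$, it follows that
\begin{equation}\label{Kprop}
K(u,t)\text{ is nonincreasing in }t,\qquad K(u,t)\ge K(0,t)\ge J(t)/p(x_1).
\end{equation}

\begin{lemma}\label{noreturn}
Let $x_1\le s<s'$. If $D(s)=0$ and $A_s\le0$ on $[s,s']$, then $S_k\cap[s,s']=\emptyset$.
\end{lemma}

\begin{proof}
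For $t\in[s,s']$ put $\Theta(t)=\int_s^t(p')^+/p$. Then $p(t)\le e^{\Theta(t)}p(y)$ for $s\le y\le t$. Hence, as measures on $[0,t]$,
\[
\frac{dV}{p(t)}\ge e^{-\Theta(t)}\frac{dV_s}{p(s)} .
\]
The hypothesis gives $\int_{[0,t]}R(t,y)\,dV_s(y)\ge(\lambda-G_k)^+p(s)$. Therefore
\[
\frac{A(t)}{p(t)}\le(\lambda-G_k)^+\big(1-e^{-\Theta(t)}\big)\le\lambda\Theta(t).
\]
The function $p$ is continuous and positive on $[s,s']$. So \eqref{pm} yields $\Theta(t)\le C\int_s^t\Theta$ for a constant $C$. By Gronwall's inequality $\Theta=0$, that is, $p'\le0$ on $[s,s']$.
\end{proof}

\begin{lemma}\label{unimodal}
There is $t^*\in[x_1,\infty)$ such that $J$ is nondecreasing on $[x_1,t^*]$ and nonincreasing on $[t^*,\infty)$.
\end{lemma}

\begin{proof}
The function $J$ is continuous on $[x_1,\infty)$ and locally Lipschitz on $(x_1,\infty)$. We have $J(x_1)=A(x_1)\ge0$ by \eqref{entry}. For large $t$ we have $J(t)<0$ by \eqref{J} and \eqref{K0}. It is thus enough to show that $J'$, multiplied by some positive function, agrees almost everywhere with a nonincreasing function.

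Assume (C1). By \eqref{K0},
\[
t^3\partial_tK(0,t)=-k\lambda\int_0^ty^2f(y)(1-y/t)^{k-1}\,dy,
\]
which is nonincreasing because $k\ge1$. Next put $\phi(t)=t^{-k}\int T(t-y)\,\eta(dy)$, so that $J=p(x_1)K(0,\cdot)+\phi'$. We have
\[
-(t\phi)'=\int\big[\lambda t^{1-k}f(t-y)+(k-1)t^{-k}T(t-y)\big]\,\eta(dy).
\]
A product of nonnegative, nonincreasing, convex functions is convex. Since $k\ge1$, the right side is therefore convex on $(x_1,\infty)$. In the sense of distributions,
\[
(t^3\phi'')'=t^2(t\phi)'''\le0 .
\]
Hence $t^3J'(t)$ is nonincreasing.

Assume (C2). Using right derivatives, we find
\[
\frac{J'(t)}{\lambda f(t)}=-p(x_1)+\int\frac{-f'(t-y)}{f(t-y)}\cdot\frac{f(t-y)}{f(t)}\,\eta(dy).
\]
Both factors under the integral are nonnegative. By log-convexity they are nonincreasing in $t$.
\end{proof}

\begin{theorem}\label{one}
Under {\rm(C1)} or {\rm(C2)}, the set $S_k$ is an interval. In particular:
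\begin{itemize}
\item[(i)] if $f$ is convex and $\kappa\ge1$, there is at most one short-selling interval;
\item[(ii)] if $f$ is log-convex, then for all $a$ and $b$ the set $\{x>0:\delta''(x)>0\}$ is an interval.
\end{itemize}
\end{theorem}

\begin{proof}
Assume that $S_k\ne\emptyset$. By Lemma~\ref{noreturn} with $s=x_1$, the function $J$ takes positive values at points $t>x_1$ arbitrarily close to $x_1$. By Lemma~\ref{unimodal}, there is then $t_0>t^*$ such that $J>0$ on $(x_1,t_0]$.

By \eqref{Kprop}, $K(u,t)\ge0$ for $x_1\le u\le t\le t_0$. So \eqref{As} gives $A^-(t)\le C\int_{x_1}^t(p')^-$ on $[x_1,t_0]$. By \eqref{pm} and Gronwall's inequality, $p'\ge0$ on this interval. Consequently $D\ge0$ and $A\ge J>0$ on $(x_1,t_0]$. If $D$ vanished at some $t\in(x_1,t_0]$, we would have $D'(t)\le0$ and $p'(t)=0$, and hence $A(t)\le0$. Thus $(x_1,t_0]\subset S_k$.

Let $(x_1,x_2)$ be the component of $S_k$ containing $t_0$. It is bounded by Theorem~\ref{location}. We have $D(x_2)=0$ and
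\[
A_{x_2}(x_2)=A(x_2)=D'(x_2)\le0 .
\]
Since $x_2>t^*$, the function $J$ is nonincreasing on $[x_2,\infty)$. By \eqref{As}, \eqref{Kprop} and $p'\ge0$ on $[x_1,x_2]$, so is $A_{x_2}$. Hence $A_{x_2}\le0$ on $[x_2,\infty)$, and Lemma~\ref{noreturn} gives $S_k=(x_1,x_2)$.
\end{proof}

Some assumption on the density is needed in (i), as the following construction shows.

\begin{proposition}\label{spikes}
Let $b>a$, $c>0$, $\lambda>\Lambda$ and $n\ge1$. There is a density satisfying {\rm(A2)} for which $S$ has at least $n$ components.
\end{proposition}

\begin{proof}
Here $k=\kappa$, and we drop (C1) and (C2). Take a generalized tail with $T(0)=\lambda$ and $T(\infty)>\Lambda$, and a point $X>0$ with $z(X)<\kappa$. Fix $0<\Delta<T(\infty)-\Lambda$. By Lemma~\ref{suff}(c) and continuity, there is $y>X$ with $0<E(y)<\Delta/2$.

Subtract from $T$ a smooth nondecreasing function equal to $0$ on $[0,y]$ and to $\Delta$ on $[y+\varepsilon,\infty)$. The solution is unchanged on $[0,y]$. Suppose that the new solution has $z\ge\kappa$ on $[y,y+\varepsilon]$. Then $(c+G_\kappa x)v$ increases there, and \eqref{M}, with the unit atom of $dV$, gives
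\[
0\le E(y+\varepsilon)\le E(y)+\lambda\int_y^{y+\varepsilon}v(x)\,dx-\Delta .
\]
But $cv\le M\le\lambda V$ implies $v(x)\le(\lambda/c)e^{\lambda x/c}$, so this fails for small $\varepsilon$.

We thus obtain a point $X'>y$ with $z(X')<\kappa$, and still $T(\infty)>\Lambda$. Repeat this step $n$ times. Then change $T$ beyond the last point so that (A2) holds.
\end{proof}

\section{Mixtures of Exponential Distributions}

Let $\operatorname{sc}(\cdot)$ denote the number of sign changes of a sequence or a function, with zero values ignored. The following lemma is a version with an input term of the variation-diminishing property in \cite{Sch,Sm}. It is proved in Appendix 2.

\begin{lemma}\label{sturm}
Let $\xi_0,\dots,\xi_{n-1}$ be locally absolutely continuous on $(0,\infty)$, and let $\xi_n$ be continuous. Suppose that
\[
\xi_j'=\alpha_j^-\xi_{j-1}+\alpha_j^0\xi_j+\alpha_j^+\xi_{j+1},\qquad 0\le j\le n-1,
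\]
where $\xi_{-1}=0$, the coefficients are measurable and locally bounded, and $\alpha_j^\pm\ge0$. Then $\operatorname{sc}(\xi_0)\le n+\operatorname{sc}(\xi_n)$.
\end{lemma}

\begin{theorem}\label{upper}
If $F$ is a mixture of $n$ exponential distributions, then $S_k$ has at most $n$ components for every $k>0$.
\end{theorem}

\begin{proof}
It suffices to prove that $\operatorname{sc}(z-k)\le2n+1$ for every $k>0$. Indeed, $z(0)=0$ and $S_k$ is bounded. If $S_k$ had at least $n+1$ components, then $z-k'$ would have at least $2n+2$ sign changes for $k'$ slightly larger than $k$.

We may assume that $1-F(t)=\sum_{i=1}^n\pi_ie^{-t/m_i}$ with $\pi_i>0$ and distinct $m_i$. Consider the orthonormal polynomials of the measure with mass $\pi_i$ at $-1/m_i$. Let $Q$ be the matrix of multiplication by the variable in this basis. It is symmetric and tridiagonal, with diagonal entries $\gamma_1,\dots,\gamma_n$ and positive off-diagonal entries $\beta_1,\dots,\beta_{n-1}$. We have $1-F(t)=(e^{tQ})_{11}$, and all entries of $e^{tQ}$ are positive for $t>0$. Put
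\[
u_0=v,\qquad u_j(t)=\lambda\int_{[0,t]}(e^{(t-y)Q})_{j1}\,dV(y)\quad(1\le j\le n),\qquad u_{n+1}=0 .
\]
Then $u_1=M$, and $u_0,\dots,u_n$ are positive on $(0,\infty)$. With $\beta_0=\lambda$ and $\beta_n=1$,
\begin{equation}\label{jacobi}
u_j'=\beta_{j-1}u_{j-1}+\gamma_ju_j+\beta_ju_{j+1},\qquad 1\le j\le n .
\end{equation}

Define a second solution $U_0,\dots,U_{n+1}$ of \eqref{jacobi} by setting
\[
U_0=t^k,\qquad U_1=(c+G_kt)t^k,
\]
and solving the $j$th equation for $U_{j+1}$. By induction, $U_j$ is a linear combination of $t^{k+1},\dots,t^{k+1-j}$ for $j\ge1$. So $t^{n-k}U_{n+1}$ is a polynomial of degree at most $n+1$, and $\operatorname{sc}(U_{n+1})\le n+1$.

For $0\le j\le n$ put
\[
\chi_j=U_j/u_j,\qquad W_j=\beta_j(U_ju_{j+1}-U_{j+1}u_j).
\]
Equation \eqref{jacobi} gives
\begin{equation}\label{chi}
\chi_j'=\frac{W_{j-1}-W_j}{u_j^2},\qquad 1\le j\le n .
\end{equation}
Now define
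\[
\xi_j=\chi_j-\chi_{j+1}=\frac{W_j}{\beta_ju_ju_{j+1}}\quad(0\le j\le n-1),\qquad \xi_n=W_n=-u_nU_{n+1}.
\]
By \eqref{signs},
\[
\xi_0=\frac{t^{k+1}(G(z)-G_k)}{M},\qquad \chi_0'=\Big(\frac1p\Big)'=-\frac{z-k}{tp}.
\]
The inverse of $G$ is locally Lipschitz. Hence $\chi_0'=-\omega\xi_0$ for a measurable function $\omega$ that is locally bounded on $(0,\infty)$. Together with \eqref{chi}, this shows that $\xi_0,\dots,\xi_n$ satisfy the hypotheses of Lemma~\ref{sturm}. The nonlinearity of the HJB equation affects only the coefficient $\alpha_0^0$. We conclude that
\[
\operatorname{sc}(z-k)=\operatorname{sc}(\xi_0)\le n+\operatorname{sc}(U_{n+1})\le2n+1 .\qedhere
\]
\end{proof}

We now show that the bound is attained when $\kappa<1$. Take $k=\kappa$ and consider the generalized tails
\begin{equation}\label{form}
T=\Lambda+T_0,\qquad T_0(x)=\sum_{i=1}^j\frac{q_i}{m_i}e^{-x/m_i},\qquad q=\sum_{i=1}^jq_i=\int_0^\infty T_0(u)\,du,
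\end{equation}
where $j\ge1$ and $q_i,m_i>0$. Since $\Lambda=(1+\kappa)G_\kappa$, we have
\begin{equation}\label{EH}
E(x)=G_\kappa H(x)+\int_{[0,x]}T_0(x-y)\,dV(y)-cv(x).
\end{equation}

\begin{lemma}\label{scales}
Let $\kappa<1$, and let $T$ have the form \eqref{form}.
\begin{itemize}
\item[(a)] If $q=c$ and $H(X)>0$ for some $X\ge0$, then $z(x)>\kappa$ for some $x>X$.
\item[(b)] If $q<c$, then the sets $\{z<\kappa\}$ and $\{H>0\}$ are both unbounded.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By continuity we may assume that $X>0$. Suppose that $z\le\kappa$ on $[X,\infty)$. There $H\ge H(X)$ and $p$ is nonincreasing. Hence $v(x)=O(x^\kappa)$, and
\[
v(x-u)\ge(1-u/x)^\kappa v(x)\ge(1-u/x)v(x),\qquad 0\le u\le x-X .
\]
Since $q=c$, equation \eqref{EH} gives
\[
E(x)\ge G_\kappa H(X)-v(x)\Big(\int_{x-X}^\infty T_0(u)\,du+\frac1x\int_0^\infty uT_0(u)\,du\Big).
\]
The subtracted term is $O(x^{\kappa-1})$, which tends to zero because $\kappa<1$. So $E(x)>0$ for large $x$, a contradiction.

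(b) Suppose that one of the two sets is bounded. If $z\ge\kappa$ for large $x$, then $H$ is eventually nonincreasing and $p$ is eventually nondecreasing. If $H\le0$ for large $x$, then $V(x)/x^{1+\kappa}$ is eventually nondecreasing. In both cases there are $C,\varepsilon>0$ such that $H\le C$ everywhere and $V(x)\ge\varepsilon x^{1+\kappa}$ for large $x$.

Put $\alpha=\sigma^2a^2/2$. Taking $\theta=a$ in the definition of $G$ gives $G(z)-G_\kappa\ge\alpha(z-\kappa)$. By \eqref{signs}, $E\ge-\alpha xH'$. Let $\bar H(x)=x^{-1}\int_0^xH$, so that $\int_0^xyH'(y)\,dy=x^2\bar H'(x)$. Integrating \eqref{EH}, we get
\[
-\alpha x^2\bar H'(x)\le\int_0^xE\le G_\kappa Cx+qV(x)-c(V(x)-1).
\]
Since $q<c$, there is $\varepsilon'>0$ with $\bar H'(x)\ge\varepsilon'x^{\kappa-1}$ for large $x$. Then $\bar H\to\infty$, which contradicts $H\le C$.
\end{proof}

\begin{theorem}\label{lower}
Let $\kappa<1$. For every $c>0$ and $n\ge1$, there are an intensity $\lambda$ and a mixture of $n$ exponential distributions for which $S$ has exactly $n$ components.
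\end{theorem}

\begin{proof}
By Theorem~\ref{upper} it is enough to produce at least $n$ components. For $n=1$ use Theorem~\ref{bounds}(i).

We show by induction on $j\ge1$ that there are a tail \eqref{form} with $j$ exponential terms and $q<c$, and points $0<y_1<y_1'<\dots<y_j<y_j'$, such that
\begin{equation}\label{exc}
z(y_i)>\kappa>z(y_i'),\qquad 1\le i\le j .
\end{equation}
For $j=1$, start with $q_1=c$, $m_1=1$ and $X=0$, noting that $H(0)>0$. For $j>1$, take the tail with $j-1$ terms. By Lemma~\ref{scales}(b), choose $X>y_{j-1}'$ with $H(X)>0$. Add a term with $q_j=c-\sum_{i<j}q_i$. This term is uniformly small when $m_j$ is large, so the earlier inequalities and $H(X)>0$ persist.

In both cases we now have $q=c$. Lemma~\ref{scales}(a) gives $y_j>X$ with $z(y_j)>\kappa$. Decrease $q_j$ so slightly that all the inequalities obtained so far persist. Then $q<c$, and Lemma~\ref{scales}(b) gives $y_j'>y_j$ with $z(y_j')<\kappa$. This completes the induction.

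For $n\ge2$ take $j=n-1$. Replace $\Lambda$ in \eqref{form} by a slightly larger constant $\Lambda'$, preserving \eqref{exc}. By Lemma~\ref{suff}(c), there is $y_n>y_{n-1}'$ with $z(y_n)>\kappa$. Finally replace $\Lambda'$ by $\Lambda'e^{-x/m_n}$, with $m_n$ so large that all $2n-1$ inequalities persist. The result is the claim tail of a mixture of $n$ exponential distributions with $\lambda=T(0)$. The points $y_1,\dots,y_n$ lie in different components of $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
If $\kappa\ge1$, then (ii) holds by Theorem~\ref{bounds} and (iii) holds by Theorem~\ref{one}. Mixtures of exponential densities are convex, so (iii) implies (iv). If $\kappa<1$, then (ii) fails by Theorem~\ref{bounds}(ii) and (iv) fails by Theorem~\ref{lower}. The last assertion combines Theorems~\ref{upper} and~\ref{lower}.
\end{proof}

\section{Exponential Claims and an Example}

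Let $V^\circ$ and $z^\circ$ denote $V$ and $z$ for the problem with $b=a$ and all other parameters unchanged. In that problem short-selling is never used.

\begin{theorem}\label{expo}
Let the claims be exponential with mean $m$.
\begin{itemize}
\item[(i)] There is $x_3\in(0,\infty)$ such that $\theta^*$ decreases continuously and strictly from $a$ to $0$ on $[x_3,\infty)$. Either $\theta^*=a$ on $[0,x_3]$, or there are $0<x_1<x_2<x_3$ such that
\[
\theta^*(x)=\begin{cases}a,&0\le x\le x_1,\\-b,&x_1<x<x_2,\\a,&x_2\le x\le x_3.\end{cases}
\]
\item[(ii)] We have $\max z^\circ>0$ if and only if $c+\bar\mu m<\lambda m$. The second alternative in {\rm(i)} occurs if and only if
\[
c+\bar\mu m<\lambda m\qquad\text{and}\qquad b>a+\frac{2(\mu-r)}{\sigma^2\max z^\circ}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Here $M'=\lambda v-M/m$, so \eqref{geq} becomes $xg'(x)=\Gamma(x,z(x))$, where
\[
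\Gamma(x,k)=\lambda-\frac cm-(1+k)G_k-\frac{ck}x-\frac{G_kx}m .
\]
For $k>0$ the set $S_k$ is an interval by Theorem~\ref{upper}. For $k\le0$ the function $\Gamma(\cdot,k)$ is strictly decreasing, so a downward crossing of the level $k$ cannot be followed by an upward crossing. Hence there are no $x<x'<x''$ with $z(x')<\min\{z(x),z(x'')\}$. Also, $z$ is not constant on any interval, because $\Gamma(\cdot,k)$ has at most two zeros.

By Theorem~\ref{location}, $z$ attains its maximum. So $z$ increases strictly up to a point, which may be $0$, and decreases strictly afterwards. If $z$ were bounded below, then $xg'(x)\to-\infty$, contradicting $g>r$. Thus $z\to-\infty$. Now (i) follows from $z(0)=0$ and \eqref{theta}.

(ii) If $c+\bar\mu m<\lambda m$, then $v'(0)>0$ by \eqref{init}, and so $\max z^\circ>0$. Otherwise $\max z^\circ=0$ by Theorem~\ref{imrl}.

The functions $G$ for the limits $b$ and $a$ agree on $(-\infty,\kappa]$. If $z\le\kappa$ everywhere, or if $z^\circ\le\kappa$ everywhere, then $V$ and $V^\circ$ therefore solve a common HJB equation. They then coincide by Lemma~\ref{stab}. So $S\ne\emptyset$ if and only if $\max z^\circ>\kappa$, which is the stated condition.
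\end{proof}

The inequality $c+\bar\mu m<\lambda m$ is the condition under which the switching was observed in \cite{BHLT}. By Theorem~\ref{imrl}, it is necessary for short-selling for all claims with nondecreasing mean residual life.

\begin{example}
{\rm The first example of \cite{BHLT} has exponential claims with $m=1$, and
\[
\lambda=0.09,\quad c=0.02,\quad\sigma=0.1,\quad\mu=0.02,\quad r=0.015,\quad a=1,\quad b=20 .
\]
Here $\kappa=1/19$ and $G_\kappa<0.0203$. With $h=1$, $s=0.05$ and $t=0.15$, the right side of \eqref{suffb} is less than $0.078$, and hence less than $\lambda$. So $S$ meets $[0.05,0.15]$. By Theorem~\ref{expo}, the policy has exactly the four regimes found numerically in \cite{BHLT}. In this market the critical short limit of Theorem~\ref{main} is $b=2$.}
\end{example}

\section{Economic Interpretation}

The quantity $-z(x)$ is the relative risk aversion of an insurer whose utility is its survival probability. By \eqref{theta}, the insurer sells short when its appetite for risk, $z(x)$, exceeds $\kappa$.

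The critical value $\kappa=1$ has a direct meaning. The second moment of a portfolio with constant fraction $\theta$ grows at the rate $2(r+\nu\theta)+\sigma^2\theta^2$. The inequality $\kappa\ge1$ says that this rate is at least as large for the maximal long position as for the maximal short position. Equivalently, the short limit exceeds the long limit by at most twice the growth-optimal fraction $(\mu-r)/\sigma^2$.

A supervisor who sets the limits in this range needs no information about the claim distribution beyond its mean: no ruin-minimizing insurer whose premium covers its expected claims will sell short. With any larger short limit this guarantee is lost, and short-selling is possible at every relative safety loading below $1/\kappa-1$.

The proof of Theorem~\ref{lower} shows where repeated switching comes from. When $\kappa<1$, each line of business with its own claim scale can create its own range of surplus levels in which the insurer gambles. When $\kappa\ge1$ and the claim density is convex, there is at most one such range. In all cases, Theorem~\ref{location} shows that the insurer no longer seeks risk once the expected income $\bar\mu x$ of the maximal long position covers the expected claims $\lambda m$.

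\medskip
\noindent{\bf Appendix 1.}
We prove Lemma~\ref{stab}. Write $v_i=V_i'$ and $u=v_1-v_2$, and let $M_i$ correspond to $V_i$ and $T_i$. Suppose that $\Delta=\max_{[0,X]}e^{-Ly}|u(y)|$ is positive and is attained at $x$. We claim that
\begin{equation}\label{app}
\tfrac c2|u(x)|\le|M_1(x)-M_2(x)| .
\end{equation}
For $x=0$ this holds because $M_i(0)=cv_i(0)$. Let $x>0$ and $u(x)>0$. Then $u'(x)\ge Lu(x)$. With $\theta$ the maximizer in \eqref{HJB} for $V_2$ at $x$,
\begin{align*}
M_1(x)-M_2(x)&\ge\big(\tfrac12\sigma^2\theta^2x^2L+c+\nu\theta x\big)u(x)\\
&\ge\Big(c-\frac{\nu^2}{2\sigma^2L}\Big)u(x)\ge\frac c2u(x).
\end{align*}
The case $u(x)<0$ is symmetric, so \eqref{app} holds. On the other hand, \eqref{M} gives
\[
|M_1(x)-M_2(x)|\le V_2(X)\max_{[0,X]}|T_1-T_2|+\frac{T_1(0)}L\Delta e^{Lx}.
\]
Since $|u(x)|=\Delta e^{Lx}$ and $T_1(0)/L\le c/4$, we obtain $\Delta\le(4/c)V_2(X)\max_{[0,X]}|T_1-T_2|$. The lemma follows.\qed

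\medskip
\noindent{\bf Appendix 2.}
We prove Lemma~\ref{sturm}. None of the following operations increases the number of sign changes of a finite sequence: deleting an entry, repeating an entry next to itself, multiplying an entry by a positive number, and adding to an entry a nonnegative multiple of one of its neighbours.

Divide a compact interval of $(0,\infty)$ by equally spaced points $t_0<\dots<t_N$ with mesh $\varepsilon$. Start from the list
\[
\xi_0(t_0),\dots,\xi_{n-1}(t_0);\quad \xi_n(t_0),\xi_n(t_1),\dots,\xi_n(t_N).
\]
It has at most $n+\operatorname{sc}(\xi_n)$ sign changes. Call the first $n$ entries the state, and the remaining entries the inputs. For $l=0,\dots,N-1$ do the following, with all integrals taken over $[t_l,t_{l+1}]$.
\begin{itemize}
\item[(1)] Repeat the first entry of the state, and keep the left copy as a record.
\item[(2)] For $j=0,\dots,n-1$ in turn, multiply the state entry with index $j$ by $\exp\int\alpha_j^0$. Add to it $\int\alpha_j^+$ times its right neighbour. If $j\ge1$, also add $\int\alpha_j^-$ times its left neighbour.
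\item[(3)] Delete the first remaining input.
\end{itemize}
The sequence of records therefore has at most $n+\operatorname{sc}(\xi_n)$ sign changes.

Up to terms of order $\varepsilon^2$, step (2) is an Euler step for the linear system, with the coefficients averaged over $[t_l,t_{l+1}]$. On the compact interval the coefficients are bounded and $\xi_0,\dots,\xi_n$ are uniformly continuous. So the local error is $o(\varepsilon)$ uniformly in $l$. By the discrete Gronwall inequality, the difference between the record with index $l$ and $\xi_0(t_l)$ tends to zero uniformly as $\varepsilon\to0$. Every finite alternation of strict signs of $\xi_0$ thus appears among the records, once the interval is large enough and $\varepsilon$ is small enough.\qed

\end{document}
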